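# Iteration complexity of gradient-based algorithms with commuting corrections for positive definite Sylvester tensor equations

Claude

*Autonomous unpublished manuscript*

**Abstract** The DGI and NMGI algorithms (J. Appl. Anal. Comput. 16 (2026) 579–635) multiply residuals, mode by mode, by scaled diagonal parts of the system matrices. We study how much can be gained by using other correction matrices. We assume that the system matrices are symmetric with spectra in $[1,\kappa]$ and that the correction matrices commute with them. We count the steps needed in the worst case to reduce the residual by a factor $\eta$ in exact arithmetic. If each step corrects one mode of a third-order tensor, the optimal count is $\Theta(\kappa^{1/4}\log(1/\eta))$. If the correction matrices are inverses with nonnegative shifts, as in the Peaceman–Rachford iteration, it is $\Theta(\kappa^{1/3}\log(1/\eta))$. For any fixed order $N\ge3$, the sharp exponents are $\frac{N-2}{2N-2}$ and $\frac1\pi\arccos\frac1{N-1}$. For the full third-order DGI and NMGI updates, we prove that some positive power of $\kappa$ is still necessary, even when the matrices are chosen adaptively. With fixed matrices, the best worst-case convergence factor is $1-\Theta(1/\kappa)$.

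**Keywords** Sylvester tensor equation, DGI algorithm, NMGI algorithm, Peaceman–Rachford iteration, lower bound, logarithmic potential.

**MSC(2010)** 65F10, 15A69, 31A15.

## 1. Introduction

This paper concerns the number of iterations required to solve the Sylvester tensor equation

$$\mathcal Y\times_1V_1+\cdots+\mathcal Y\times_NV_N=\mathcal W,\tag{1.1}$$

where $N\ge3$ and the matrices $V_j\in\mathbb R^{L_j\times L_j}$ are symmetric with spectra in $[1,\kappa]$. After scaling, the discrete Poisson equation on a cube with mesh width $h$ has this form with $\kappa=O(h^{-2})$.

Ding and Chen [3] derived gradient-based iterative (GI) algorithms for matrix equations from the hierarchical identification principle. Chen and Lu [2] carried them over to (1.1) with $N=3$, and Zhang and Wang [15] added relaxation parameters. Recently, Li, Huang, Cui and Zheng [8] proposed the diagonal GI (DGI) algorithm, which uses the diagonal part $D_j$ of $V_j$ in the correction, and the new modified GI (NMGI) algorithm, which also refreshes the residual after each mode. All these algorithms are assembled from corrections $\mathcal R\times_jX_j$, where $\mathcal R$ is a residual. This raises the question of what the best choice of the $X_j$ can achieve.

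For $N=2$, the choice $X_j=(V_j+pI)^{-1}$ gives the Peaceman–Rachford iteration [10], which needs $O(\log\kappa\log(1/\eta))$ steps with suitable shifts [13]. For $N\ge3$, small shifts can make this iteration diverge. Mach and Saak [9] formulated it for tensor equations and studied its convergence with a single shift. Douglas's scheme [4], exponential sums [6] and the recent method of Shi [12] have logarithmic dependence on $\kappa$, but they use other kinds of update. For the updates of [8], the best earlier bound known to us is $O(\sqrt\kappa\log(1/\eta))$, obtained from scalar Chebyshev steps [14]. We know of no earlier lower bound for general commuting $X_j$.

We let $X_j$ be any matrix commuting with $V_j$. It may change at each step and depend on $\mathcal W$ and on all earlier iterates. Our lower bounds are proved on equations with diagonal $V_j$. Hence they cover every rule that returns diagonal $X_j$ for diagonal data, including transposes, diagonal or triangular parts, incomplete factorizations and matrix functions. Table 1 lists the results for $N=3$.

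**Table 1.** Worst-case number of steps, divided by $\log(1/\eta)$, for $N=3$ and commuting corrections.

| Update | Lower bound | Upper bound |
|---|---|---|
| One mode per step, $X_j=(V_j+pI)^{-1}$, $p\ge0$ | $c\kappa^{1/3}$ | $C\kappa^{1/3}$ |
| One mode per step, general $X_j$ | $c\kappa^{1/4}$ | $C\kappa^{1/4}$ |
| DGI or NMGI update, general $X_j$ | $c\kappa^{\theta_0}$ for some $\theta_0>0$ | $C\kappa^{1/4}$ |

Thus both updates of [8] can beat the Chebyshev bound by a power of $\kappa$, but with commuting corrections neither can match the logarithmic count of the matrix case. Our tools come from the potential theory of matrix iterations [5] and from canonical products with regularly distributed zeros [7]. The main new ingredients are a measure that resists corrections in all modes at once, and polynomials whose growth cancels between the modes.

Section 2 defines the algorithms and reduces lower bounds to an integral inequality. Sections 3 and 4 determine the two sharp exponents for every $N\ge3$. Section 5 treats the full DGI and NMGI updates, and Section 6 concludes.

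## 2. Preliminaries

Mode products and the Frobenius norm $\|\cdot\|$ are as in [8]. We write $\mathcal R(\mathcal Y)=\mathcal W-\sum_j\mathcal Y\times_jV_j$, $\mathcal R^l=\mathcal R(\mathcal Y^l)$ and $\log^\pm u=\max(\pm\log u,0)$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $N$.

**Assumption 2.1.** We have $N\ge3$, $\kappa\ge4$ and $0<\eta\le1/2$. Each $V_j$ is real symmetric with spectrum in $[1,\kappa]$, and each correction matrix $X_j$ is real and commutes with $V_j$.

**Algorithm 2.1.** The general GI-like algorithm:

**Step 1.** Choose $\mathcal Y^0$ and put $l=0$.

**Step 2.** Stop if $\|\mathcal R^l\|\le\eta\|\mathcal R^0\|$.

**Step 3.** Choose correction matrices and perform an update of the prescribed type:

- Type D: $\mathcal Y^{l+1}=\mathcal Y^l+\sum_j\mathcal R^l\times_jX_j$.
- Type M (for $N=3$): $\mathcal Y^{l+1}=\mathcal U_3$, where $\mathcal U_0=\mathcal Y^l$ and $\mathcal U_j=\frac43\mathcal U_{j-1}-\frac13\mathcal Y^l+\mathcal R(\mathcal U_{j-1})\times_jX_j$.
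- Type S: $\mathcal Y^{l+1}=\mathcal Y^l+\mathcal R^l\times_jX_j$ for one freely chosen $j$.
- Type P: type S with $X_j=(V_j+pI)^{-1}$ for some $p\ge0$.

**Step 4.** Increase $l$ by one and go to Step 2.

With $X_j=\frac\gamma3D_j$, the formulas of types D and M are the DGI and NMGI algorithms [8, Algorithms 3.2 and 3.3]. If only $X_j$ is nonzero, type M gives $\mathcal Y^l+(4/3)^{3-j}\mathcal R^l\times_jX_j$. So both types contain type S.

**Definition 2.1.** We denote by $k_{\rm D}(\kappa,\eta)$ the least $k$ such that, for every equation (1.1) of any dimensions and every $\mathcal Y^0$, some choice of at most $k$ steps of type D meets the stopping criterion. The numbers $k_{\rm M}$, $k_{\rm S}$ and $k_{\rm P}$ are defined in the same way.

Suppose that $X_j=f_j(V_j)$. In orthonormal eigenbases, a step multiplies the residual entry belonging to the eigenvalues $x=(x_1,\dots,x_N)$ by a number $T(x)$, which we call its *symbol*. Write $s=s(x)=\sum_jx_j$ and $f_j=f_j(x_j)$. For types D, S and P,

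$$T=1-s\sum_jf_j,\qquad\text{and we put}\quad G=1+s\Big|\sum_jf_j\Big|.$$

For type M, we have $T=T_3$, where

$$T_0=1,\quad T_j=\big(\tfrac43-sf_j\big)T_{j-1}-\tfrac13,\qquad\text{and we put}\quad G=\prod_j(1+s|f_j|).$$

We use the word symbol for these expressions with arbitrary real Borel functions $f_j$ allowed by the type. The first lemma adapts a counting argument for sublevel sets from [1].

**Lemma 2.1.** *Let two coordinates of $x$ be independent and uniform on a compact interval $I\subset[1,\infty)$, and let the others be fixed in $(0,Z]$. There are $c,C>0$, depending only on $I$, $Z$ and $N$, such that every symbol satisfies*

$$\mathbb P(|T|<\varepsilon G)\le C\varepsilon^c,\qquad0<\varepsilon\le1.$$

**Proof.** Call the free coordinates $u,v$, so that $s=u+v+z$ with $z$ fixed. Let $q$ be a sum of six products $a_i(u)b_i(v)$, and let $S=\{|1-sq|<\varepsilon\}$. Draw $u_1,\dots,u_7,v_1,\dots,v_7$ independently and uniformly from $I$. By two applications of Jensen's inequality, all 49 pairs $(u_i,v_j)$ lie in $S$ with probability at least $\mathbb P(S)^{49}$.

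On this event, the Cauchy matrix $(1/(u_i+v_j+z))$ is entrywise within $\varepsilon$ of the singular matrix $(q(u_i,v_j))$. Cauchy's determinant formula then gives $\prod_{i<j}|u_i-u_j||v_i-v_j|\le C\varepsilon$. One of these 42 differences is therefore at most $C\varepsilon^{1/42}$, which has probability at most $C\varepsilon^{1/42}$. Hence $\mathbb P(S)\le C\varepsilon^c$.

This applies to $T$ for type D. For type M, it applies to $T_1,T_2,T_3$, $1-\frac34sf_2$ and $1-\frac34sf_3$. Indeed, each has the form $1-sq$, where $q$ has degree at most two in $s$ and is affine in each $f_j$.

Finally, $|d|\le2$ and $|d-w|\ge\varepsilon$ imply $|d-w|\ge\frac\varepsilon4(1+|w|)$. Using this once for type D and five times for type M, we obtain $|T|\ge(\varepsilon/4)^5G$ outside an event of probability at most $C\varepsilon^c$. Renaming $\varepsilon$ completes the proof. □

Let $\Delta_n$ be the diagonal matrix whose entries are $n$ equally spaced points from $1$ to $\kappa$.

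**Lemma 2.2.** *Suppose that an absolutely continuous probability measure $\mu$ on $[1,\kappa]^N$ and numbers $r,\Lambda>0$ satisfy*

$$\int\min(\log|T|,\Lambda)\,d\mu\ge-r\tag{2.1}$$

*for every symbol of a given type. Then for each $k$ there is an equation with $V_1=\dots=V_N=\Delta_n$ on which every sequence of steps of that type, started at $\mathcal Y^0=0$, satisfies $\|\mathcal R^l\|\ge e^{-4rl}\|\mathcal R^0\|>0$ for $l\le k$. In particular, at least $\log(1/\eta)/(4r)$ steps are needed in the worst case.*

**Proof.** Let $\hat x$ be the point of the eigenvalue grid nearest to $x$. This divides the cube into cells. Take the entries of $\mathcal W$ to be the square roots of the $\mu$-measures of the cells, so that $\|\mathcal W\|=1$.

A matrix commuting with $\Delta_n$ is diagonal, and so defines $f_j$ on the grid. Extend $f_j$ as a constant on each cell, except that for type P we keep $f_j(u)=1/(u+p)$. In all cases $|T(\hat x)-T(x)|\le C_\kappa G(x)/n$, where $C_\kappa$ depends only on $\kappa$ and $N$. Lemma 2.1 with $\varepsilon=n^{-1/2}$ and Fubini's theorem give

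$$|T(\hat x)|\ge(1-C_\kappa n^{-1/2})|T(x)|\tag{2.2}$$

outside a set whose Lebesgue measure tends to zero as $n\to\infty$, uniformly in $T$.

Consider steps with symbols $T^{(1)},\dots,T^{(l)}$, where $1\le l\le k$, and let $E$ be the set on which (2.2) holds for all of them. By absolute continuity, $\mu(E)\to1$ uniformly. For large $n$, (2.1) and (2.2) give $\int_E\log|T^{(i)}(\hat x)|\,d\mu\ge-2r$ for each $i$. Jensen's inequality now yields, again for large $n$,

$$\|\mathcal R^l\|^2=\int\prod_i|T^{(i)}(\hat x)|^2d\mu\ge\mu(E)e^{-4rl/\mu(E)}\ge e^{-8rl}.\qquad\square$$

## 3. The optimal single-mode algorithm and its convergence properties

In this section, we prove a lower bound for type S and then construct an algorithm attaining it. Put

$$a=\frac1{2N-2},\qquad\theta=\frac12-a=\frac{N-2}{2N-2}.$$

**Theorem 3.1.** *Under Assumption 2.1, $k_{\rm S}(\kappa,\eta)\ge c\kappa^\theta\log(1/\eta)$.*

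**Proof.** Let $b=\kappa+N-1$. On the simplex $\{x_i>1\text{ for all }i,\ s<b\}$, which lies in $[1,\kappa]^N$, let $\mu$ have density proportional to

$$\frac1{s\sqrt{b-s}}\prod_{i=1}^N(x_i-1)^{a-1}.$$

Fix $j$ and $x_j$, and put $\alpha=x_j+N-1$. Since $(N-1)a=1/2$, Dirichlet's integral shows that the conditional density of $s$ is

$$\frac{\sqrt{\alpha b}}{\pi s\sqrt{(s-\alpha)(b-s)}},\qquad\alpha<s<b.$$

It also shows that the marginal density of $x_j$ is proportional to $(x_j-1)^{a-1}\alpha^{-1/2}$ on $(1,\kappa)$.

Thus, given $x_j$, the variable $1/s$ has the arcsine law on $[1/b,1/\alpha]$. An arcsine variable $u$ on $[u_0,u_1]\subset(0,\infty)$ satisfies $\mathbb E\log|u-f|\ge\log\frac{u_1-u_0}4$ for every $f$, and $\mathbb E\log u=2\log\frac{\sqrt{u_0}+\sqrt{u_1}}2$; see [11, Chapter I]. Therefore

$$\mathbb E\big[\log|1-sf_j(x_j)|\,\big|\,x_j\big]\ge-\log\frac{\sqrt b+\sqrt\alpha}{\sqrt b-\sqrt\alpha}\ge-2\sqrt{\frac\alpha{\kappa-x_j}},$$

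where we used $\operatorname{artanh}v\le v/\sqrt{1-v^2}$. Averaging over $x_j$ gives

$$\int\log|T|\,d\mu\ge-\frac{2\int_1^\kappa(u-1)^{a-1}(\kappa-u)^{-1/2}du}{\int_1^\kappa(u-1)^{a-1}(u+N-1)^{-1/2}du}\ge-C\kappa^{-\theta}.$$

Replacing $f_j$ by zero wherever $|f_j|>1$ produces a symbol of modulus at most $\min(|T|,1+N\kappa)$. Applying the last bound to that symbol proves (2.1) with $\Lambda=\log(1+N\kappa)$. Lemma 2.2 completes the proof. □

For the upper bound, we want the steps in mode $j$ to have a total logarithmic effect proportional to $s^\theta(1/N-x_j/s)$. These quantities can be large, but their sum over $j$ is zero. The next lemma provides the required distribution of zeros. For $0<\vartheta<1/2$ define

$$c_\vartheta=\frac{1-2\vartheta}{2-2\vartheta},\qquad J_\vartheta(\sigma)=\int_0^\infty\frac{v^{\vartheta-1}\sqrt{1+v}}{\sigma+v}\,dv,$$

$$\nu_\vartheta(\sigma)=\frac{\sin\pi\vartheta}{\pi^2\sqrt{\sigma-1}}\Big[c_\vartheta\vartheta J_\vartheta(\sigma)+\frac{(1-\vartheta)J_\vartheta(\sigma)-J_\vartheta(1)/2}\sigma\Big],\qquad\sigma>1.\tag{3.1}$$

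Note that $c_\vartheta$ decreases strictly with $\vartheta$ and that $c_\theta=1/N$.

**Lemma 3.1.** *The following statements hold.*

*1) We have $|\nu_\vartheta(\sigma)|\le C_\vartheta\sigma^{\vartheta-1/2}(\sigma-1)^{-1/2}$, and for $s\ge1$,*

$$\int_1^\infty\log|1-s/\sigma|\,\nu_\vartheta(\sigma)\,d\sigma=c_\vartheta s^\vartheta-s^{\vartheta-1}.\tag{3.2}$$

*2) For $N\ge3$, we have $\nu_\theta(\sigma)\ge c\,\sigma^{\theta-1/2}(\sigma-1)^{-1/2}$.*

**Proof.** 1) Since $\sqrt v\le\sqrt{1+v}\le1+\sqrt v$, the function $J_\vartheta(\sigma)$ lies between two positive multiples of $\sigma^{\vartheta-1/2}$ for $\sigma\ge1$. This gives the bound.

For $v\ge0$, let

$$\omega_v(\sigma)=\frac{\sqrt{1+v}}{\pi(\sigma+v)\sqrt{\sigma-1}}.$$

This is the density of $1+(1+v)\xi^2$ for a standard Cauchy variable $\xi$. Poisson's formula $\mathbb E\log|\xi-w|=\frac12\log(1+w^2)$ for real $w$ gives

$$\int_1^\infty\log|\sigma-s|\,\omega_v(\sigma)\,d\sigma=\log(s+v),\qquad s\ge1.\tag{3.3}$$

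Moreover,

$$\nu_\vartheta=\frac{\sin\pi\vartheta}\pi\int_0^\infty\big[c_\vartheta\vartheta v^{\vartheta-1}\omega_v-(1-\vartheta)v^{\vartheta-2}(\omega_v-\omega_0)\big]dv.\tag{3.4}$$

To check this, use

$$\frac{\sigma\sqrt{1+v}}{\sigma+v}-1=\sqrt{1+v}-1-\frac{v\sqrt{1+v}}{\sigma+v},\qquad(1-\vartheta)\int_0^\infty v^{\vartheta-2}(\sqrt{1+v}-1)\,dv=\frac{J_\vartheta(1)}2.$$

Since $|\omega_v-\omega_0|\le2\min(v,\sqrt v)\,\omega_0$, the integral (3.4) taken with absolute values obeys the same bound as $|\nu_\vartheta|$. This justifies the changes of integration order below.

Now insert (3.4) into the left side of (3.2), and use (3.3) together with

$$\int_0^\infty\log\Big(1+\frac sv\Big)v^{\vartheta-1}dv=\frac{\pi s^\vartheta}{\vartheta\sin\pi\vartheta},\qquad\int_0^\infty\log\Big(1+\frac vs\Big)v^{\vartheta-2}dv=\frac{\pi s^{\vartheta-1}}{(1-\vartheta)\sin\pi\vartheta}.$$

This proves (3.2) up to an additive constant. To identify the constant, integrate against $\omega_0(s)\,ds$. The left side of (3.2) gives zero by (3.3). Under $\omega_0$, the variable $1/s$ has the Beta$(\frac12,\frac12)$ law, so $\mathbb Es^{\vartheta-1}=c_\vartheta\mathbb Es^\vartheta$. Hence the constant is zero.

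2) Put $\lambda=(N-2)/N$ and $H=J_\theta/J_\theta(1)$. The bracket in (3.1) equals

$$\frac{aJ_\theta(1)}\sigma\big[(\lambda\sigma+N)H(\sigma)-(N-1)\big].\tag{3.5}$$

Let $z=1-1/\sigma$. The substitution $w=v/(1+v)$ shows that $\sigma H(\sigma)=\mathbb E(1-zw)^{-1}$, where $w$ has the Beta$(\theta,a)$ law. Since $2\theta<1$, for $\sigma>1$ we get

$$\sigma H(\sigma)=\sum_{m\ge0}z^m\prod_{i=0}^{m-1}\frac{2\theta+2i}{1+2i}>\sum_{m\ge0}z^m\prod_{i=0}^{m-1}\frac{2\theta+i}{1+i}=\sigma^{2\theta}.$$

Thus $H(\sigma)>\sigma^{-1/(N-1)}$. The arithmetic–geometric mean inequality for $\lambda\sigma$ and $N-2$ copies of $1/\lambda$ gives $\lambda\sigma+N\ge(N-1)\sigma^{1/(N-1)}$. So (3.5) is positive for $\sigma>1$. It is also positive at $\sigma=1$ and has order $\sigma^{\theta-1/2}$ at infinity. The claim follows by continuity. □

From now on let $\vartheta=\theta/2$. By Lemma 3.1 we can fix $A\ge1$ such that $A\nu_\theta\ge2|\nu_\vartheta|$. For $B\ge1$ and $\alpha\ge1$, set

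$$\varrho_\alpha(\sigma)=B\big[A\alpha^{\theta-1}\nu_\theta(\sigma/\alpha)-\alpha^{\vartheta-1}\nu_\vartheta(\sigma/\alpha)\big],\qquad\sigma>\alpha.$$

This density has infinite mass and satisfies

$$0<\varrho_\alpha(\sigma)\le CB\sigma^{\theta-1/2}(\sigma-\alpha)^{-1/2}.\tag{3.6}$$

Define $\sigma_m(\alpha)$, for $m\ge0$, by $\int_\alpha^{\sigma_m}\varrho_\alpha=m$. Let $b=N\kappa$. By (3.6), there is an integer $k_0\le CB\kappa^\theta$ such that, for all $\alpha\le b$,

$$\sum_{m\ge1}\min(1,b/\sigma_m)\le\int_\alpha^\infty\min(1,b/\sigma)\varrho_\alpha(\sigma)\,d\sigma\le k_0.\tag{3.7}$$

**Algorithm 3.1.** The cyclic single-mode algorithm:

**Step 1.** Put $g_m(u)=1/\min(\sigma_m(u+N-1),b)$ for $1\le m\le k_0$, and choose an initial $\mathcal Y$.

**Step 2.** For $m=1,\dots,k_0$ and $j=1,\dots,N$, replace $\mathcal Y$ by $\mathcal Y+\mathcal R(\mathcal Y)\times_jg_m(V_j)$.

**Step 3.** Repeat Step 2 until the stopping criterion holds.

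**Theorem 3.2.** *Under Assumption 2.1, there is a constant $B$, depending only on $N$, such that each pass through Step 2 at least halves the residual norm. Consequently $k_{\rm S}(\kappa,\eta)\le C\kappa^\theta\log(1/\eta)$.*

**Proof.** Fix $s\ge\alpha$ and let $\phi(\sigma)=\log|1-s/\sigma|$. This function decreases for $\sigma<s$ and increases for $\sigma>s$. Suppose that $\sigma_i\le s<\sigma_{i+1}$. For $m\le i$, bound $\phi(\sigma_m)$ by the integral of $\phi\varrho_\alpha$ over $[\sigma_{m-1},\sigma_m]$. For $m>i$, use $[\sigma_m,\sigma_{m+1}]$. Only the interval $[\sigma_i,\sigma_{i+1}]$ is left unused.

On that interval, Jensen's inequality gives

$$-\int_{\sigma_i}^{\sigma_{i+1}}\phi\varrho_\alpha\le4\log\int_{\sigma_i}^{\sigma_{i+1}}|1-s/\sigma|^{-1/4}\varrho_\alpha\le4\log(2+CBs^\theta).$$

Here we used (3.6) on $[s/2,2s]$ and $|1-s/\sigma|\ge1/2$ elsewhere. By (3.2), it follows that

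$$\sum_{m\ge1}\phi(\sigma_m)\le B\Big[As^\theta\Big(\frac1N-\frac\alpha s\Big)-s^\vartheta\Big(c_\vartheta-\frac\alpha s\Big)\Big]+4\log(2+CBs^\theta).\tag{3.8}$$

Now let $x\in[1,\kappa]^N$ and $\alpha_j=x_j+N-1$. Then $\alpha_j\le s\le b$ and $\sum_j\alpha_j=s+N(N-1)$. Put $\delta=Nc_\vartheta-1>0$. The brackets in (3.8) add up to

$$-\delta s^\vartheta-N(N-1)(As^{\theta-1}-s^{\vartheta-1})\le-\delta s^\vartheta.$$

Since $\log s^\theta\le2s^\vartheta$, a sufficiently large $B$ gives

$$\sum_j\sum_{m\ge1}\log\Big|1-\frac s{\sigma_m(\alpha_j)}\Big|\le-(B\delta-8N)s^\vartheta+4N\log(2+CB)\le-\log2.$$

It remains to truncate. For $\sigma>b$, Bernoulli's inequality gives $1-s/\sigma\ge(1-s/b)^{b/\sigma}$. Together with (3.7), this implies

$$\prod_{m=1}^{k_0}|1-sg_m(x_j)|\le\prod_{m\ge1}|1-s/\sigma_m(\alpha_j)|.$$

So the product of the $Nk_0$ symbols in one pass has modulus at most $1/2$ on the whole cube. □

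## 4. The single-mode algorithm with shifted inverses

In this section, we restrict the correction to a shifted linear solve. With $r_j=s-x_j$, the symbol of type P is $T=(p-r_j)/(p+x_j)$. Define $\tau\in[\frac13,\frac12)$ by

$$\cos\pi\tau=\frac1{N-1}.$$

**Theorem 4.1.** *Under Assumption 2.1, $k_{\rm P}(\kappa,\eta)\le C\kappa^\tau\log(1/\eta)$.*

**Proof.** Let $\lambda=1/\tau$, $u>0$ and $w_m=(m-\frac12)/u$. We first show that

$$\sum_{m\ge1}\log|1-w_m^{-\lambda}|\le\pi u\cot\pi\tau+C,\qquad\sum_{m\ge1}\log(1+w_m^{-\lambda})\ge\frac{\pi u}{\sin\pi\tau}-C.\tag{4.1}$$

The main terms are $u$ times the integrals of $\log|1\mp w^{-\lambda}|$ over $(0,\infty)$, so we must bound the error of the midpoint rule. Write

$$\log|1-w^{-\lambda}|=\log|1-w^{-2}|+\tfrac{\lambda-2}2\log(1+w^{-2})+\psi_1(w),$$

$$\log(1+w^{-\lambda})=\tfrac\lambda2\log(1+w^{-2})+\psi_2(w).$$

The singularities at $0$ and $1$ cancel, so $\psi_1$ and $\psi_2$ are integrable and have bounded variation. Their midpoint errors are at most their variations. The functions $\log|1-w^{-2}|$ and $\log(1+w^{-2})$ have integrals $0$ and $\pi$. Their sums over the $w_m$ are $\log|\cos\pi u|\le0$ and $\log\cosh\pi u\in[\pi u-\log2,\pi u]$. This proves (4.1).

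Take $p_m=((m-\frac12)/B)^\lambda$. The difference $\sum_{i\ne j}x_i^\tau-r_j^\tau$ increases with each $x_i$, $i\ne j$, so it is at least $\delta=N-1-(N-1)^\tau>0$. Applying (4.1) with $u=Br_j^\tau$ and $u=Bx_j^\tau$ gives

$$\sum_j\sum_{m\ge1}\log\Big|\frac{p_m-r_j}{p_m+x_j}\Big|\le\frac{\pi B}{\sin\pi\tau}\sum_j\Big(\frac{r_j^\tau}{N-1}-x_j^\tau\Big)+C\le-B\delta+C.$$

Fix $B$ so that the right side is at most $-\log2$.

Let $b=N\kappa$ and $k_0=\lceil2\sum_m\min(1,b/p_m)\rceil\le C\kappa^\tau$. For $p>b$, Bernoulli's inequality gives

$$1-\frac s{x_j+p}\ge\Big(1-\frac s{x_j+b}\Big)^{2b/p}.$$

Hence using the shifts $\min(p_m,b)$, $1\le m\le k_0$, in every mode at least halves the residual norm. □

**Theorem 4.2.** *Under Assumption 2.1, $k_{\rm P}(\kappa,\eta)\ge c\kappa^\tau\log(1/\eta)$.*

**Proof.** Let $t>0$ be random with density $\frac{\sin\pi\tau}\pi\frac{t^{-\tau}}{1+t}$, and put

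$$g(u)=(N-1)\log|1-u|-\log(1+u),\qquad\Phi(q)=\mathbb Eg(t/q).$$

For $z\notin(-\infty,0]$ we have $\mathbb E(t+z)^{-1}=(1-z^{-\tau})/(z-1)$, and hence

$$z\frac d{dz}\mathbb E\log(1+t/z)=\frac{1-z^{1-\tau}}{z-1}.$$

Take real parts at $z=q$ and $z=-q+i0$. With $d=(q^{1-\tau}-1)/(q-1)\in(0,1)$, we obtain

$$-q\Phi'(q)=\frac{N-1+q^{1-\tau}}{1+q}-d=\frac{N-2d}{1+q}\ge\frac{N-2}{1+q}.$$

Since $\Phi(\infty)=0$, it follows that

$$\Phi(q)\ge(N-2)\log(1+1/q).\tag{4.2}$$

Let $K=\kappa-2$, let $A\ge1$ be a constant to be chosen, and let $U$ be an independent uniform variable on $[0,1]$. Put $t'=At$ if $At\le K$, and $t'=KU$ otherwise. When $At>K$, we have

$$g(At/q)\le(N-2)\big[\log(1+K/q)+\log(At/K)\big].$$

Also $\mathbb E\log|1-wU|\ge\log(1+w)-C$ for $w\ge0$, because the difference of the two logarithmic terms is continuous and tends to $-1$ at infinity. Thus $\mathbb Eg(KU/q)\ge(N-2)\log(1+K/q)-C$. As $\mathbb P(t>v)\le Cv^{-\tau}$, these estimates yield

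$$\mathbb Eg(t'/q)\ge\Phi(q/A)-C(A/K)^\tau\quad\text{for all }q>0.\tag{4.3}$$

Let $\mu$ be the law of $x=\xi+t'e_i$, where $\xi$ is uniform on $[1,2]^N$, the index $i$ is uniform on $\{1,\dots,N\}$, and all choices are independent. This measure is absolutely continuous on $[1,\kappa]^N$.

Fix $j$ and $p\ge0$, and put $q=|p-\sum_{m\ne j}\xi_m|$. Since $p+\xi_j\le q+2N$,

$$(1+2N/q)\,|T(x)|\ge\begin{cases}(1+t'/q)^{-1},&i=j,\\|1-t'/q|,&i\ne j.\end{cases}$$

Combining this with (4.2), (4.3) and $q\le p+2N$ gives

$$\int\log|T|\,d\mu\ge\frac13\log\Big(1+\frac A{p+2N}\Big)-\mathbb E\log\Big(1+\frac{2N}q\Big)-C(A/K)^\tau.$$

By concavity, the first term is at least $\frac{\log(1+A)}{3(p+2N)}$. The expectation is at most $C/(p+2N)$, because $q$ has density at most $2$, and $q\ge p/2$ when $p\ge4N$. So a large constant $A$ gives $\int\log|T|\,d\mu\ge-C\kappa^{-\tau}$ for all $j$ and $p$. Since $|T|\le1+N\kappa$, Lemma 2.2 applies. □

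## 5. Lower bounds for the DGI and NMGI updates

In this section $N=3$, and all three correction matrices may be nonzero. We show that a step which changes the residual at one scale must strongly amplify it at a larger scale.

Put $F=\min(1,G-1)$. A *slice of size* $\sigma\ge1$ is the law of a point with one coordinate fixed in $[1,2\sigma]$ and the other two independent and uniform on $[\sigma,2\sigma]$. Dividing $x$ by $\sigma$ and multiplying the $f_j$ by $\sigma$ leaves $T$ and $G$ unchanged. Hence Lemma 2.1 holds on all slices with the same constants.

**Lemma 5.1.** *There is an absolute constant $C_1$ such that $\mathbb E\log^-|T|\le C_1\mathbb EF$ on every slice, for every symbol of type D or M.*

**Proof.** Rescale to $\sigma=1$, so that $2\le s\le6$. Put $\beta=\mathbb EF$, and assume $\beta>0$, since otherwise $T=1$ almost surely. We can arrange that

$$\mathbb E\min(1,|f_i|)\le2\beta,\qquad i=1,2,3.\tag{5.1}$$

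For type M this is immediate. For type D, say that $x_3$ is fixed, and choose $y$ with $\mathbb E[F\mid x_2=y]\le\beta$. Add constants with zero sum to the $f_i$ so that $f_2(y)=f_3(x_3)=0$. This does not change $T$ or $F$. Then $\mathbb E\min(1,|f_1|)\le\beta$, and the triangle inequality gives (5.1) for $f_2$.

For both types, $T$ equals $1-s\sum_id_if_i$, with $1\le d_i\le16/9$, plus bounded multiples of products of two or three distinct $f_i$. Fix $c_0\in(0,\frac12)$ such that $\max|f_i|\le c_0$ implies $|1-T|\le C\max|f_i|\le\frac12$. By (5.1),

$$\mathbb E\log^-|T|\le C\beta+\int_0^{1/2}\mathbb P(|T|<\varepsilon)\frac{d\varepsilon}\varepsilon.\tag{5.2}$$

If $\beta\ge c_0^4$, Lemma 2.1 bounds the integral by $C\beta$.

Suppose that $\beta<c_0^4$ and $|T|<\varepsilon\le\frac12$. Then $|f_i|>c_0$ for some $i$. By (5.1), this event has probability at most $C\beta$, and $i$ is not the fixed index. Condition on $x_i$. By independence and (5.1), the other two functions have modulus at most $\beta^{1/4}$, except with probability $C\beta^{3/4}$. When they do, $|T|<\varepsilon$ forces

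$$|s-1/(d_if_i)|\le C(\varepsilon+\beta^{1/4}).$$

Given $x_i$, the sum $s$ is uniform on an interval of length one. Therefore $\mathbb P(|T|<\varepsilon)\le C\beta(\varepsilon+\beta^{1/4})$.

Use this bound in (5.2) for $\varepsilon>\beta^{1/c}$, and the bound $C\varepsilon^c$ of Lemma 2.1 for smaller $\varepsilon$. The result is at most $C\beta(1+\beta^{1/4}\log(1/\beta))\le C\beta$. □

For $x\in[1,2\sigma]^3$, draw $y$ uniformly from $[\sigma,2\sigma]^3$, and let $y^{(j)}$ be $y$ with its $j$th coordinate replaced by $x_j$. Let $\Pi_\sigma(x)$ be the law of a point chosen uniformly among $y,y^{(1)},y^{(2)},y^{(3)}$. It is a mixture of slices of size $\sigma$.

**Lemma 5.2.** *There is an absolute constant $c_1>0$ such that, for every symbol of type D or M, a point $x'$ with law $\Pi_\sigma(x)$ satisfies*

$$\mathbb P\Big(|T(x')|\ge\frac{c_1\sigma F(x)}{s(x)}-1\Big)\ge\frac18.$$

**Proof.** For type D, let $h=\sum_jf_j$. Then $h(x)=\sum_jh(y^{(j)})-2h(y)$. At one of the four points we therefore have $|h|\ge|h(x)|/5\ge F(x)/(5s(x))$, while $s\ge2\sigma$ at all of them.

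For type M, some $j$ satisfies $|f_j(x_j)|\ge F(x)/(7s(x))$. By Lemma 2.1, with probability at least $1/2$ we have $|T(y^{(j)})|\ge cG(y^{(j)})\ge c\sigma|f_j(x_j)|$. The point $y^{(j)}$ is chosen with probability $1/4$. □

**Theorem 5.1.** *Let $N=3$ and let Assumption 2.1 hold. There is an absolute constant $\theta_0>0$ such that both $k_{\rm D}(\kappa,\eta)$ and $k_{\rm M}(\kappa,\eta)$ lie between $c\kappa^{\theta_0}\log(1/\eta)$ and $C\kappa^{1/4}\log(1/\eta)$.*

**Proof.** The upper bound follows from Theorem 3.2, since both types contain type S.

For the lower bound, put $\Lambda=64C_1$ and choose an integer $m_0\ge1$ with $c_12^{m_0}/6-1\ge e^\Lambda$. Let $w_m=2^{m_0-m-2}$ for $m\ge m_0$, and $w_m=0$ otherwise. Since $\sum w_m=1/2$, there is $\theta_0\in(0,1)$ with $\sum w_m2^{\theta_0m}=1$.

Let $i_*=\lfloor\log_2\kappa\rfloor-1$, let $\mu_0$ be the uniform law on $[1,2]^3$, and define

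$$\mu_i=\sum_{i'<i}w_{i-i'}\int\Pi_{2^i}(x)\,\mu_{i'}(dx)\quad(1\le i\le i_*),\qquad\mu=\sum_{i=0}^{i_*}\mu_i.$$

By induction, $\mu_i$ is an absolutely continuous mixture of slices of size $2^i$, with mass at most $2^{-\theta_0i}$. It is supported in $[1,2^{i+1}]^3\subset[1,\kappa]^3$.

Put $\ell=\min(\log^+|T|,\Lambda)$. Let $x\in[1,2^{i+1}]^3$ with $F(x)>0$, and choose $m\ge m_0$ such that $F(x)/2<2^{m_0-m}\le F(x)$. If $i+m\le i_*$, then Lemma 5.2 and $s(x)\le6\cdot2^i$ give

$$w_m\int\ell\,d\Pi_{2^{i+m}}(x)\ge\frac{F(x)}8\cdot\frac\Lambda8=C_1F(x).$$

Otherwise $F(x)\le2^{m_0+i-i_*}$. Integrating against $\mu_i$, summing over $i$ and applying Lemma 5.1, we get

$$\int\ell\,d\mu\ge C_1\int F\,d\mu-C\sum_{i=0}^{i_*}2^{-\theta_0i}2^{i-i_*}\ge\int\log^-|T|\,d\mu-C\kappa^{-\theta_0}.$$

Now $\ell-\log^-|T|=\min(\log|T|,\Lambda)$, and $\mu$ has mass at least one. After normalization, $\mu$ therefore satisfies (2.1) with $r=C\kappa^{-\theta_0}$. Lemma 2.2 completes the proof. □

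Lemma 5.2 also settles the stationary case, in which the matrices do not depend on $l$.

**Theorem 5.2.** *Let $N=3$ and let Assumption 2.1 hold. If $V_1=V_2=V_3=\Delta_n$, with $n$ sufficiently large in terms of $\kappa$, then every iteration matrix of type D or M has spectral radius at least $1-C/\kappa$. On every equation, both types can attain a spectral radius of at most $(\kappa-1)/(\kappa+1)$.*

**Proof.** The second claim follows from the Richardson step, which is of type S with $X_3=\frac2{3(\kappa+1)}I$.

For the first claim, we may assume that $|T|\le1$ on the grid and that $\kappa$ exceeds a large absolute constant. By (2.2), $|T|\le2$ outside a set whose Lebesgue measure tends to zero uniformly. Draw $x$ uniformly from $[1,2]^3$, and then draw $x'$ from $\Pi_{\kappa/2}(x)$. The law of $x'$ is absolutely continuous. So for large $n$, some $x$ satisfies $\mathbb P(|T(x')|>2\mid x)<1/8$. Lemma 5.2 gives $F(x)\le36/(c_1\kappa)<1$, and hence $|1-T(\hat x)|\le CF(x)\le C/\kappa$. □

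**Remark 5.1.** On this equation the original choice in [8] is $f_j(u)=\gamma u/3$. At $x=(u,u,u)$, its symbol is a fixed nonconstant polynomial in $\gamma u^2$ with value $1$ at zero. Convergence at $u=\kappa$ forces $\gamma\le C\kappa^{-2}$, and then $u=1$ gives a spectral radius of at least $1-C\kappa^{-2}$.

**Remark 5.2.** Theorem 5.1 depends on the way the stages are combined. Suppose that the type M recursion is changed to $\mathcal U_j=\mathcal Y^l+\mathcal R(\mathcal U_{j-1})\times_jX_j$. The symbol becomes $1-sf_3+s^2f_2f_3-s^3f_1f_2f_3$. Following the idea of exponential sums [6], take

$$(f_1,f_2,f_3)(u)=(\delta^{-2},\delta,\delta/2)\,te^{-tu}.$$

As $\delta\to0$, the symbol tends uniformly on the cube to $1-\frac12(ts)^3e^{-ts}$. This lies in $(0,1)$ and is below $1/2$ for $2\le ts\le4$. So for small $\delta$, the values $t=2^{-i}$, $0\le i\le\lceil\log_2\kappa\rceil$, halve the residual in $O(\log\kappa)$ steps.

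## 6. Conclusions

For symmetric positive definite Sylvester tensor equations of fixed order $N\ge3$ and commuting corrections, we have determined two worst-case iteration counts up to constant factors. The exponent of $\kappa$ is $\frac{N-2}{2N-2}$ for general single-mode steps and $\frac1\pi\arccos\frac1{N-1}$ for Peaceman–Rachford steps. For the third-order DGI and NMGI updates, the best fixed matrices give a convergence factor $1-\Theta(1/\kappa)$. Varying matrices reduce the count to $O(\kappa^{1/4}\log(1/\eta))$, but cannot remove its polynomial dependence on $\kappa$.

We have not found the exact exponent when all three matrices vary together, and we have not estimated $\theta_0$. Our lower bounds do not cover rules that produce nondiagonal corrections for diagonal data. Finally, our counts exclude the cost of forming the correction matrices, and the residual may grow within a cycle, so a numerically stable ordering of the steps remains to be studied.
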